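# THE HIT RATE OF RECURSIVE DETERMINANTAL TESTS FOR $D$-STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushel's delete/zero framework certifies $D$-stability by checking the signs of polynomial coefficients, with a depth parameter that trades cost against conservatism. We determine the asymptotic order of this conservatism. Among the $D$-stable $n\times n$ matrices, the fraction (in solid angle) certified by Test I at a positive depth or by Test II at any depth is $n^{-\Theta(n^2)}$, even when all permutations are tried. The deepest level alone already attains this order, whereas Test I at depth zero certifies a fraction at least $e^{-O(n^2)}$. For Gaussian matrices with a suitable diagonal shift, Test I at depth zero succeeds with probability tending to one, and all the other tests succeed with probability $n^{-\Theta(n^2)}$. The upper bound extends to every homogeneous, even, non-degenerate polynomial condition formed after a fixed number of recursion steps, as soon as its coefficients in one further variable are required to be nonnegative.

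## Introduction

Denote by $\mathcal M^{n\times n}$ the space of real $n\times n$ matrices. A matrix $A\in\mathcal M^{n\times n}$ is *(positive) stable* if its eigenvalues lie in the open right half-plane. It is *$D$-stable* if $DA$ is stable for every positive diagonal matrix $D$. The notion goes back to Arrow and McManus [2]; see [9] for the classical sufficient conditions and [11] for a survey. By Johnson's criterion [10], a stable matrix is $D$-stable if and only if $\det(A+iD)\ne0$ for all positive diagonal $D$.

Kushel [12] derived a hierarchy of tests from this criterion. Eliminating $d_n$ gives two polynomials $F(0,1)$ and $G(0,1)$ in $d_1,\dots,d_{n-1}$, and a stable matrix is $D$-stable if either of them is positive on the positive orthant. These are Tests I and II at depth zero. Each further level removes one more variable by requiring the coefficients of its powers to be nonnegative. On random stable matrices, the hit rates reported for the deepest level of Test I are about $10^{-3}$ for $n=5$ and $10^{-7}$ for $n=6$, with no hit in $10^6$ trials for $n=7$. In [12, Section 7.3] this decay is attributed jointly to the scarcity of $D$-stable matrices and to the conservatism of that level. Early stopping and permutation of the indices are proposed in [12] as ways to certify more matrices.

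Our goal is to find out how much such improvements can gain. Let $A=\tau I+\Gamma$, where $\Gamma$ has independent standard normal entries. For $\tau=0$, the probability of a cone of matrices is its solid angle. For $\tau>0$ we obtain, up to sign, a model of the type studied by May [13]. Fix $\delta>0$. We prove that, for large $n$ and $0\le\tau\le n^{1-\delta}$,

$$n^{-38n^2}\le \mathbb P\left(\begin{array}{c}A\text{ is stable and, after some permutation, passes}\\ \text{Test I at a positive depth or Test II at any depth}\end{array}\right)\le n^{-cn^2},$$

where $c=c(\delta)>0$ (Theorem 4). The lower bound comes from a cube of matrices that pass both tests at the deepest level. By comparison, Test I at depth zero succeeds with probability at least $e^{-O(n^2)}$ for $\tau=0$, and with probability tending to one for $\tau\ge3\sqrt n$. Thus conservatism asymptotically outweighs scarcity. The loss occurs at the first coefficient step, and all later steps change only the constant in the exponent. Postponing that step, for instance by first passing to a discriminant, leads to the same upper bound (Theorem 2).

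We know of no earlier asymptotic estimate for these tests. The natural benchmark is the probability $e^{-\Theta(n^2)}$ that a Gaussian symmetric matrix is positive definite [6]. Our expansion of the two polynomials uses the Cauchy–Binet device of Carlson [4]. The additional factor $\log n$ in the exponent comes from an isolation estimate in the tradition of [15], [3] and [16], combined with a shattering argument of the kind used in [1] and [14].

Section 1 recalls the tests and computes their coefficients. Section 2 collects the probabilistic lemmas. Section 3 bounds the probability of a general system of sign conditions, and Section 4 derives such a system from a coefficient step. Section 5 constructs the cube. Section 6 gives the hit rates and shows that the exponent in the range of $\tau$ is optimal.

## 1. Basic matrix identities

### 1.1. Definitions and notations

Put $[n]=\{1,\dots,n\}$, $U+j=U\cup\{j\}$ and $U-j=U\setminus\{j\}$. We use the following notations:

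- $A[\alpha,\beta]$ for the submatrix with rows $\alpha$ and columns $\beta$, and $A(\alpha,\beta)$ for its determinant. In the principal case we write $A[\alpha]$ and $A(\alpha)$. The empty minor equals $1$.
- $A/U$ for the Schur complement of $A[U]$ in $A$. Its rows and columns keep their original indices.
- $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.
- $\mathbb P_\tau$ for the law of $A=\tau I+\Gamma$.

Let $D={\rm diag}\{d_1,\dots,d_n\}$, and let $s$ be a binary string indexed by the last $t$ elements of $[n]$. In $A+iD$, delete row and column $p$ whenever $s_p=0$, and set $d_p=0$ whenever $s_p=1$. Denote the resulting determinant by $\Delta_s$. Following [12], define real polynomials in $d_1,\dots,d_{n-t}$ by
$$F(s,s')+iG(s,s')=\overline{\Delta_s}\,\Delta_{s'}.$$
For $t=1$ we have $\det(A+iD)=id_n\Delta_0+\Delta_1$.

Let $0\le\nu\le n-1$, and regard $F(0,1)$ as a polynomial in its last $\nu$ variables. We say that $A$ passes *Test I at depth $\nu$* if, for all positive values of the other variables, the $3^\nu$ coefficients are nonnegative and not all zero. *Test II* is defined in the same way from $G(0,1)$.

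A stable matrix that passes either test is $D$-stable [12, Sections 4 and 6.2]. Passing at one depth implies passing at all smaller depths. Likewise, a certificate whose branches stop at different positive depths implies passing at depth one.

We consider two classes of stable matrices:

- $\mathcal T_n$ consists of those which, after *some* simultaneous permutation of rows and columns, pass Test I at a positive depth or Test II at any depth;
- $\mathcal T_n^*$ consists of those which, after *every* such permutation, pass *both* tests at depth $n-1$.

### 1.2. Expanding $F(0,1)$ and $G(0,1)$

For a set $S$ of even cardinality, disjoint from $U$ and $U'$, put
$$\Lambda(S;U,U')=\sum_{T\subseteq S,\ |T|=|S|/2}(A/U)(T,S\setminus T)\,(A/U')(S\setminus T,T).$$

**Lemma 1.** *Suppose that all principal minors of $A$ are nonzero. Given disjoint $U,S\subseteq[n-1]$, consider the monomial in $d_1,\dots,d_{n-1}$ with exponents $0$ on $U$, $1$ on $S$ and $2$ elsewhere.*

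1. *Its coefficient in $F(0,1)$ is $A(U)A(U+n)\Lambda(S;U+n,U)$ if $|S|$ is even, and zero otherwise.*
2. *Its coefficient in $G(0,1)$ is $\frac12A(U)^2\Lambda(S+n;U,U)$ if $|S|$ is odd, and zero otherwise.*

**Proof.** Put $x_p=1/d_p$, $X={\rm diag}\{x_p\}$ and $x^\alpha=\prod_{p\in\alpha}x_p$. For square matrices $B,C$ of the same order as $X$, the Cauchy–Binet formula gives
$$\det(I+XCXB)=\sum_{|\alpha|=|\beta|}C(\alpha,\beta)B(\beta,\alpha)x^\alpha x^\beta.\tag{1}$$
The monomial $(x^U)^2x^S$ arises from $\alpha=U\cup T$ and $\beta=U\cup(S\setminus T)$, where $|T|=|S|/2$. By Schur's formula, the corresponding coefficient is
$$C(U)B(U)\,(C/U)(T,S\setminus T)\,(B/U)(S\setminus T,T),\tag{2}$$
since the two signs caused by reordering the indices coincide.

For Part 1, take $B=A[[n-1]]$ and $C=A/\{n\}$. Then
$$\overline{\Delta_0}\Delta_1=a_{nn}(d_1\cdots d_{n-1})^2\det\big((I-iXC)(I+iXB)\big).$$
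The last determinant is the value at $z=i$ of $\det(I+XCXB+zX(B-C))$. This is a real affine function of $z$, because $B-C$ has rank at most one. Its real part at $z=i$ is therefore (1). Now use (2), together with $a_{nn}C(U)=A(U+n)$ and $C/U=A/(U+n)$.

For Part 2, observe that $2G(0,1)$ is the coefficient of $d_n$ in
$$|id_n\Delta_0+\Delta_1|^2=(d_1\cdots d_n)^2\det(I+XAXA),$$
and apply (2) with $B=C=A$ and with $S+n$ in place of $S$. $\square$

## 2. Basic results on Gaussian vectors

**Lemma 2.** *Let $f$ be a real multi-affine polynomial in independent standard normal variables $g_1,\dots,g_l$, and let $a\neq0$ be its coefficient of $g_1\cdots g_l$. Then $\mathbb E|f|^{-1/2}\le3^l|a|^{-1/2}$.*

**Proof.** For every real $b$,
$$\mathbb E|g_1+b|^{-1/2}\le1+(2\pi)^{-1/2}\int_{-1}^1|x|^{-1/2}dx<3.$$
Writing $f=g_1f_1+f_0$ and integrating over $g_1$, we get $\mathbb E|f|^{-1/2}\le3\,\mathbb E|f_1|^{-1/2}$. The claim follows by induction. $\square$

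The next lemma is of Sauer–Shelah type. Its proof follows the counting scheme of [1], [14].

**Lemma 3.** *For every $\rho\in(0,1)$ there is $\beta>0$ such that the following holds for all large $r$. Let $|V|=2r$, and let $\mathcal G$ be a family of at least $\rho\binom{2r}{r}$ subsets of $V$ of size $r$. For each $U\in\mathcal G$, fix $U^+\subseteq U$ with $|U^+|\ge\rho r$. Then some set $\sigma\subseteq V$ of size $\lceil\beta r\rceil$ is shattered by $\mathcal G$, in the sense that for every $\omega\subseteq\sigma$ there is $U\in\mathcal G$ with*
$$U\cap\sigma=\omega\subseteq U^+.$$

**Proof.** For $\mathcal H\subseteq\mathcal G$, let ${\rm sh}(\mathcal H)$ be the number of sets that it shatters. This is at least $1$ if $\mathcal H$ is nonempty. For $p\in V$ put
$$\mathcal H_p^0=\{U\in\mathcal H:p\notin U\},\qquad \mathcal H_p^1=\{U\in\mathcal H:p\in U^+\}.$$
A set shattered by one of these families does not contain $p$. If $\sigma$ is shattered by both, then $\mathcal H$ shatters $\sigma$ and $\sigma+p$. Hence
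$${\rm sh}(\mathcal H)\ge{\rm sh}(\mathcal H^0_p)+{\rm sh}(\mathcal H_p^1).\tag{3}$$

Fix $U\in\mathcal G$, and let $U'$ be a uniformly random $r$-subset of $V$. The variable $|U^+\setminus U'|$ is hypergeometric with mean $|U^+|/2$. By Hoeffding's inequality [7], it is at most $|U^+|/4$ with probability at most $e^{-|U^+|/8}\le e^{-\rho r/8}$.

Suppose that $|\mathcal H|\ge2e^{-\rho r/8}\binom{2r}r$. Then for each $U\in\mathcal H$, at least half of the sets $U'\in\mathcal H$ satisfy $|U^+\setminus U'|\ge\rho r/4$. Therefore
$$\sum_{p\in V}|\mathcal H_p^0||\mathcal H_p^1|\ge\rho r|\mathcal H|^2/8,$$
and for some $p$ both families have at least $\rho|\mathcal H|/16$ members.

Starting from $\mathcal G$, this splitting can be carried to depth $\lfloor\beta_1r\rfloor$ for large $r$, where $\beta_1=\rho/(16\log(16/\rho))$. By (3), ${\rm sh}(\mathcal G)\ge2^{\lfloor\beta_1r\rfloor}$. On the other hand, $V$ has at most $(2e/\beta)^{\beta r}$ subsets of size at most $\beta r$. For small $\beta$, some larger set is thus shattered, and so are all its subsets. $\square$

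**Lemma 4 (Isolation).** *For every $\rho\in(0,1)$ there is $\beta>0$ such that the following holds for all large $r$. Let $|V|=2r$, and let $\mathcal F$ be a family of $r$-subsets of $V$. For each $U\in\mathcal F$, let*
$$\ell_U(u)=c_U+\sum_{p\in U}y_{U,p}u_p,$$
*where $|y_{U,p}|\ge1$ for at least $\rho r$ indices $p$. Given $L>0$, let $E$ be the set of $u\in\mathbb R^V$ such that*

1. *$\ell_U(u)\ge0$ for all $U\in\mathcal F$;*
2. *$\ell_U(u)\le L$ for at least $\rho\binom{2r}r$ sets $U\in\mathcal F$.*

*Then the standard Gaussian measure of $E$ is at most $2\cdot4^r(4L)^q/q!$, where $q=\lceil\beta r\rceil$.*

**Proof.** For each $U$, choose a sign $\zeta_U$ for which $U^+=\{p\in U:\zeta_Uy_{U,p}\ge1\}$ has at least $\rho r/2$ elements. Apply Lemma 3 with $\rho/2$. For every $u\in E$ we obtain a sign $\zeta$ and a set $\sigma$ of size $q$ shattered by
$$\mathcal G(u)=\{U\in\mathcal F:\zeta_U=\zeta,\ \ell_U(u)\le L\}.$$
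There are at most $2\cdot4^r$ pairs $(\zeta,\sigma)$. Fix one, and consider two points $u,u'\in E$ that admit this pair and agree outside $\sigma$.

Put $\omega=\{p\in\sigma:\zeta(u_p-u_p')>0\}$. Choose $U\in\mathcal G(u)$ with $U\cap\sigma=\omega\subseteq U^+$. Since $\ell_U(u')\ge0$,
$$L\ge\ell_U(u)-\ell_U(u')=\sum_{p\in\omega}y_{U,p}(u_p-u'_p)\ge\sum_{p\in\omega}|u_p-u'_p|.$$
Exchanging $u$ and $u'$ gives the same bound for the remaining coordinates, so $\|u-u'\|_1\le2L$.

Thus, once the coordinates outside $\sigma$ are fixed, the points in question lie in a $q$-dimensional $\ell_1$-ball of radius $2L$. Its volume is $(4L)^q/q!$, and the Gaussian density is at most $1$. $\square$

## 3. Analyzing sign rules

Fix an integer $t\ge1$, and put $R=[n-t]$ and $Q=[n]\setminus R$.

**Definition.** A *sign rule of width $t$* assigns to each $U\subseteq R$ and $j\in R\setminus U$ a vector $y^{U,j}\in\mathbb R^{U\cup Q}$ with the following properties:

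- its coordinates are rational functions of the entries in the rows $U\cup Q$ of $A$;
- $A[U,U\cup Q]\,y^{U,j}=0$;
- the function $\ell_{U,j}=A[\{j\},U\cup Q]\,y^{U,j}$ is not identically zero.

A matrix *obeys* the rule if all $\ell_{U,j}$ are defined and nonnegative.

Almost surely, all $\ell_{U,j}$ are defined and nonzero, and all principal minors are nonzero. We disregard the exceptional null set.

Let $0\le\tau\le n^{1-\delta}$. Decreasing $\delta$ if necessary, assume that $\delta\le1/4$. Set
$$\varepsilon=\frac\delta8,\qquad k=\Big\lceil\frac{t+1}\varepsilon\Big\rceil,\qquad \rho=\frac{\varepsilon}{2k^2},\qquad m=\Big\lfloor\frac n{4k}\Big\rfloor,\qquad L=n^{1-\varepsilon}.$$
In this section, the positive constants $c_1,c_2$ and the meaning of "large $n$" depend only on $t$ and $\delta$.

Given a sign rule, call a triple $(U,j,p)$ with $p\in U$ *heavy* if $|\ell_{U,j}|\le L|y_p^{U,j}|$.

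**Lemma 5.** *For large $n$, outside an event of probability at most $n^{-c_1n^2}$, there is an integer $r\in[\varepsilon n/5,n/4]$ such that at least a fraction $4\rho$ of the triples with $|U|=r$ are heavy.*

**Proof.** For disjoint $W,P\subseteq R$ with $|P|=k$, put $H=(A/W)[P]$. Let $\mu$ be the largest modulus of a minor of $H$ of order at most $k-2$. The empty minor is included, so $\mu\ge1$. Put $\Xi=\mu/|\det H|$. For $0\le l<m$, let $\langle\cdot\rangle_l$ denote the average over all pairs $(W,P)$ with $|W|=lk$.

**Step 1. The ratio $\Xi$ is small on average.** Fix $W$, and condition on everything except the off-diagonal entries of $A[R\setminus W]$. Then $H$ differs from $A[P]$ by a fixed matrix.

Let $|\alpha|=|\beta|\le k-2$. There is a bijection from $P\setminus\alpha$ to $P\setminus\beta$ without fixed points: list the two sets with their common elements in the same positions, and shift cyclically. The determinant of $H$ is multi-affine in the corresponding off-diagonal entries, and the coefficient of their product is $\pm H(\alpha,\beta)$. Since $H$ has at most $4^k$ minors, Lemma 2 gives the conditional bound
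$$\mathbb E\,\Xi^{1/2}\le12^k.$$

Put $w=\lfloor n/(2k(k+1))\rfloor$. The $w^2$ sets
$$\{(x,a+xb):1\le x\le k\},\qquad 1\le a,b\le w,$$
lie in a grid with at most $n/2$ points, and any two share at most one point. Embed the grid in $R\setminus W$. The resulting sets $P$ use disjoint off-diagonal entries, so their variables $\Xi$ are conditionally independent. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_P\log\Xi\Big)\le12^{kw^2}.$$
Average over $W$ and over all embeddings. By Jensen's inequality,
$$\mathbb E\exp\big(\tfrac12w^2\langle\log\Xi\rangle_l\big)\le12^{kw^2}.$$
By Markov's inequality, outside an event of probability at most $m(12^kn^{-1/2})^{w^2}$,
$$\langle\log\Xi\rangle_l\le\log n\qquad(0\le l<m).\tag{4}$$

**Step 2. The minors of $H$ are small on average.** Since $\mathbb Ee^{g^2/4}=\sqrt2$ for a standard normal $g$, we have $\|\Gamma\|_{\rm F}\le n^{5/4}$ outside an event of probability at most $2^{n^2/2}e^{-n^{5/2}/4}$. The two excluded events have total probability at most $n^{-c_1n^2}$. Assume that neither occurs.

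Then $\|A\|_{\rm F}\le2n^{3/2-\delta}$. Since $mk\ge n/5$, Hadamard's inequality and the inequality of arithmetic and geometric means bound each minor of order $mk$ in modulus by
$$\big(\|A\|_{\rm F}^2/(mk)\big)^{mk/2}\le(5n^{1-\delta})^{mk}.$$
Because $\det H=A(W\cup P)/A(W)$, the sum $\sum_l\langle\log|\det H|\rangle_l$ telescopes to the average of $\log|A(W)|$ over $|W|=mk$. Together with (4), this gives
$$\sum_{l=0}^{m-1}\langle\log\mu\rangle_l\le mk\log(5n^{1-\delta})+m\log n\le(1-6\varepsilon)mk\log n.$$
All terms on the left are nonnegative, and at least $(1-2\varepsilon)m$ of them have $l\ge\varepsilon m$. For one such $l$,
$$\langle\log\mu\rangle_l\le\frac{1-6\varepsilon}{1-2\varepsilon}\,k\log n\le(1-4\varepsilon)k\log n.\tag{5}$$
Put $r=(l+1)k-1$. This number lies in the required range.

**Step 3. Absence of heavy triples forces a large minor.** For a pair $(W,P)$ and $j\in P$, write $U_j=(W\cup P)-j$. Suppose that none of the triples $(U_j,j,p)$ with distinct $j,p\in P$ is heavy.

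Extend $y^{U_j,j}/\ell_{U_j,j}$ by a zero in position $j$. The resulting vector $z^j$ satisfies $A[W\cup P,W\cup P\cup Q]z^j=e_j$. Eliminating the coordinates in $W$, we obtain
$$HY=I-N,\qquad{\rm rank}\,N\le t.$$
Here $Y=(z^j_p)_{p,j\in P}$, and $N$ is the contribution of the columns in $Q$. The entries of $Y$ have modulus less than $1/L$, so $\|Y\|\le k/L$.

On $\ker N$, the map $Y$ is injective and $\|HYx\|=\|x\|\ge(L/k)\|Yx\|$. Thus at least $k-t$ singular values of $H$ are at least $L/k$. The sum of the squared minors of a given order is the corresponding elementary symmetric function of the squared singular values. Taking the order $k-t-1$, which lies between $(1-\varepsilon)k$ and $k-2$, we get
$$\mu\ge2^{-k}(L/k)^{k-t-1}\ge n^{(1-2\varepsilon)k}$$
for large $n$.

By (5), this happens for at most a fraction $(1-4\varepsilon)/(1-2\varepsilon)\le1-2\varepsilon$ of the pairs $(W,P)$ with $|W|=lk$. If such a pair and distinct $j,p\in P$ are chosen uniformly, then $(U_j,j,p)$ is uniform among the triples with $|U|=r$. It is heavy with probability at least $2\varepsilon/k^2=4\rho$. $\square$

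**Theorem 1.** *For every $t\ge1$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, $0\le\tau\le n^{1-\delta}$ and every sign rule of width $t$,*
$$\mathbb P_\tau(A\text{ obeys the rule})\le n^{-cn^2}.$$

**Proof.** Suppose that $A$ obeys the rule and satisfies the conclusion of Lemma 5. Call a pair $(U,j)$ with $|U|=r$ *good* if it belongs to at least $\rho r$ heavy triples. At least a fraction $3\rho$ of the pairs are good.

By averaging, there is $V\subseteq R$ of size $2r$ for which the same is true among the pairs with $U\subseteq V$ and $j\notin V$. Then at least a fraction $2\rho$ of the indices $j\in R\setminus V$ satisfy
$$(U,j)\text{ is good for at least }\rho\binom{2r}r\text{ sets }U\subseteq V.\tag{6}$$
Since $|R\setminus V|\ge n/2-t$, these indices form a set $J$ with $|J|\ge\rho n/2$.

There are at most $4^n$ choices of $(V,J)$. Fix one, and condition on all entries outside $A[J,V]$. This fixes the vectors $y^{U,j}$ for $U\subseteq V$ and $j\in J$. Each $\ell_{U,j}$ becomes an affine function of $u=A[\{j\},V]$, with linear part $\sum_{p\in U}y_p^{U,j}u_p$. For different $j\in J$, the vectors $u$ are independent and standard Gaussian.

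Let $\kappa_{U,j}$ be the $\lceil\rho r\rceil$-th largest of the numbers $|y^{U,j}_p|$, $p\in U$. For a good pair, $0<\ell_{U,j}\le L\kappa_{U,j}$. For each $j\in J$, apply Lemma 4 to the functions $\ell_{U,j}/\kappa_{U,j}$ with $\kappa_{U,j}>0$. The conditional probability that they are all nonnegative and that (6) holds is at most
$$2\cdot4^r(4eL/q)^q\le n^{-c_2n},$$
because $q\ge\beta\varepsilon n/5$ and $L=n^{1-\varepsilon}$. Altogether,
$$\mathbb P_\tau(A\text{ obeys the rule})\le n^{-c_1n^2}+4^n\,n^{-c_2\rho n^2/2}.\qquad\square$$

## 4. Analyzing a coefficient step

Keep the notations $R,Q$, and put $D_R={\rm diag}\{d_1,\dots,d_{n-t}\}$. Whenever $A[R]+iD_R$ is nonsingular, define
$$\Sigma_t=A[Q]-A[Q,R](A[R]+iD_R)^{-1}A[R,Q].$$
By Schur's formula, the delete/zero determinants are proportional to its principal minors:
$$\Delta_s=\det(A[R]+iD_R)\,\Sigma_t(\{p\in Q:s_p=1\}).\tag{7}$$
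In particular,
$$F(0,1)+iG(0,1)=|\Delta_0|^2\,\Sigma_1.\tag{8}$$

**Lemma 6.** *Let $\psi$ be a real polynomial in the real and imaginary parts of the entries $z_{ab}$, $a,b\in Q$, of a complex matrix. Suppose that $\psi$ vanishes on real matrices, but some derivative $\psi_{ab}=\partial\psi/\partial({\rm Im}\,z_{ab})$ does not vanish identically on them.*

*Then there is a sign rule of width $t$ obeyed by every $A$ that has nonzero principal minors and satisfies $\psi(\Sigma_t)\ge0$ for all positive $d_1,\dots,d_{n-t}$ at which $\Sigma_t$ is defined.*

**Proof.** Fix $U\subseteq R$, $j\in R\setminus U$ and $d_j>0$, and put $H=A/U$. Let $d_p\to0$ for $p\in U$, and $d_p\to\infty$ for $p\in R\setminus(U+j)$. Since $A(U)(h_{jj}+id_j)\ne0$, the matrix $\Sigma_t$ is eventually defined and tends to
$$H[Q]-\frac{H[Q,\{j\}]H[\{j\},Q]}{h_{jj}+id_j}=H[Q]+\frac i{d_j}H[Q,\{j\}]H[\{j\},Q]+O(d_j^{-2}).$$
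The value of $\psi$ at this limit is nonnegative. Multiply it by $d_j$ and let $d_j\to\infty$. As $\psi(H[Q])=0$, we obtain
$$\ell_{U,j}:=\sum_{a,b\in Q}\psi_{ab}(H[Q])\,h_{aj}h_{jb}\ge0.\tag{9}$$
This function corresponds to the vector $y^{U,j}$ with coordinates
$$y_b=\sum_{a\in Q}\psi_{ab}(H[Q])h_{aj}\quad(b\in Q),\qquad y_U=-A[U]^{-1}A[U,Q]\,y_Q.$$
The vector depends only on the rows $U\cup Q$ and is annihilated by $A[U,U\cup Q]$. Finally, $\ell_{U,j}\not\equiv0$, because $H$ can be any real matrix. $\square$

We now describe a class of conditions that may be imposed after $t$ steps of the recursion. Let $\Psi$ be a real polynomial in the quantities $F(s,s')$ and $G(s,s')$, where $s,s'\in\{0,1\}^t$. Call $\Psi$ *admissible* if it is

- *homogeneous* of some degree $h\ge1$;
- *even*, that is, each monomial contains an even number of factors $G(s,s')$;
- *non-degenerate*, that is, its value at $d_1=\dots=d_{n-t}=0$ is not identically zero as a function of $A$.

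**Example.** The polynomial $F(0,1)$ is admissible with $t=1$. Its discriminant with respect to $d_{n-1}$, computed in [12, Section 5], is admissible with $t=2$, and so is the negative of this discriminant,
$$4F(00,01)F(10,11)-\big(G(00,11)-G(10,01)\big)^2.$$
Indeed, at the origin every $G(s,s')$ vanishes and every $F(s,s')$ is a product of two principal minors.

**Theorem 2.** *For every $t\ge1$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0\le\tau\le n^{1-\delta}$, and let $\Psi$ be admissible, of any degree. Then the $\mathbb P_\tau$-probability that all coefficients of $\Psi$ with respect to $d_{n-t}$ are nonnegative for all positive $d_1,\dots,d_{n-t-1}$ is at most $n^{-cn^2}$.*

**Proof.** By (7) and homogeneity,
$$\Psi=|\det(A[R]+iD_R)|^{2h}\phi(\Sigma_t),$$
where $\phi$ is a real polynomial in the real and imaginary parts of the entries. Evenness gives $\phi(\overline Z)=\phi(Z)$. By non-degeneracy, $\phi$ does not vanish identically on real matrices.

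Put $d=d_{n-t}$, and let $\Delta'$ be the leading principal minor of $A+iD$ of order $n-t-1$. Where $\Delta'\ne0$, write
$$\Sigma_{t+1}=\begin{pmatrix}z&v^T\\u&Z\end{pmatrix},\qquad z\in\mathbb C.$$
Then, for large $d$,
$$\Psi=|\Delta'|^{2h}\,|z+id|^{2h}\,\phi\Big(Z-\frac{uv^T}{z+id}\Big).$$
Expanding at $d=\infty$, we find that the coefficient of $d^{2h-1}$ is $|\Delta'|^{2h}\psi(\Sigma_{t+1})$, where
$$\psi(\Sigma_{t+1})=2h\,({\rm Im}\,z)\,\phi(Z)+\frac{\partial}{\partial x}\phi(Z+ixuv^T)\Big|_{x=0}.$$
Both terms vanish on real matrices, the second because $\phi(\overline Z)=\phi(Z)$. The derivative of $\psi$ with respect to ${\rm Im}\,z$ is $2h\phi(Z)$, which does not vanish identically on real matrices. Apply Lemma 6 and Theorem 1 with width $t+1$. $\square$

## 5. A cube of matrices passing all the tests

For a real matrix $B$ and an index set $S$ of even cardinality, define the vector
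$$v_S(B)=\big(B(T,S\setminus T)\big)_{T\subseteq S,\ |T|=|S|/2}.$$
It depends only on off-diagonal entries, and $v_\emptyset(B)=1$. The sums $\Lambda$ of Lemma 1 are inner products of such vectors. We need a symmetric matrix for which all these vectors withstand perturbations of inverse polynomial size.

**Lemma 7.** *For all large $n$ there is a symmetric $K\in\mathcal M^{n\times n}$ with $\|K\|\le n$ such that*
$$\|v_{S+a+b}(K)\|\ge n^{-13}\|v_S(K)\|\tag{10}$$
*for every $S\subseteq[n]$ of even cardinality and all distinct $a,b\notin S$.*

**Proof.** Let $K$ be symmetric, with zero diagonal and independent standard normal entries $k_{ab}$, $a<b$. Its norm is $O(\sqrt n)$ with probability tending to one [5]. For $S=\emptyset$, inequality (10) fails with probability at most $n^{-13}$ for each pair $a,b$.

Let $|S|=2q\ge2$. Condition on $K[S]$, assuming that $\|K[S]\|\le n$ and that all coordinates of $v_S(K)$ are nonzero. The latter holds almost surely. For $T\subseteq S$ of size $q$, put $T'=S\setminus T$. Call $T$ *bad* if
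$$|K(T-p+a+b,\ T'+p)|\le n^{-12}|K(T,T')|\qquad\text{for all }p\in T.\tag{11}$$

Put $\xi=K[\{a\},T']\,K[T,T']^{-1}\in\mathbb R^T$. Among the entries of $K[\{b\},T]$, the minor on the left of (11) involves only $k_{bp}$. By Cramer's rule, the coefficient of this entry is $\pm\xi_pK(T,T')$. Integrating first over the $q$ entries of $K[\{b\},T]$, we obtain
$$\mathbb P(T\text{ is bad})\le\mathbb E\prod_{p\in T}\min\Big(1,\frac{n^{-12}}{|\xi_p|}\Big)\le n^{-6q}\,\mathbb E\prod_{p\in T}|\xi_p|^{-1/2}.$$
The Gaussian vector $\xi$ has covariance at least $n^{-2}I$. Hence it is distributed as $\xi'+g/n$, where $g$ is standard Gaussian and independent of $\xi'$. By Lemma 2,
$$\mathbb P(T\text{ is bad})\le n^{-6q}(3\sqrt n)^q\le n^{-5q}.$$

By Markov's inequality, with probability at least $1-2n^{-5q}$ the bad sets contribute at most half of $\|v_S(K)\|^2$. For every other $T$, choose an index $p$ violating (11). Each set $T-p+a+b$ arises from at most $n$ sets $T$, so
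$$\|v_{S+a+b}(K)\|^2\ge\frac{n^{-24}}{2n}\|v_S(K)\|^2,$$
which implies (10).

There are at most $n^{2q+2}\le n^{4q}$ triples $(S,a,b)$ with $|S|=2q$. The total probability of failure therefore tends to zero. $\square$

**Theorem 3.** *Let $n$ be large, and let $K$ be as in Lemma 7. Let $\mathcal C_n$ be the cube of matrices whose entries differ from those of $I+n^{-19}K$ by at most $n^{-37}$. Then $\mathcal C_n\subseteq\mathcal T_n^*$.*

**Proof.** Let $A\in\mathcal C_n$. Then $\|A-I\|\le2n^{-18}$, so $A$ is stable and its principal minors are positive. For every $U$, the matrix $A/U$ differs from $A[[n]\setminus U]$ by a matrix of norm at most $8n^{-36}$. Hence the off-diagonal entries of $n^{19}(A/U)$ are within $n^{-16}$ of those of $K$.

Let $E$ be any matrix with entries of modulus at most $n^{-16}$. Expand each minor of $K+E$ as a sum of products of a minor of $E$ and a complementary minor of $K$. A pair of disjoint sets $\alpha,\beta\subseteq S$ of size $l$ contributes to $v_S(K+E)$ a vector of norm
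$$|E(\alpha,\beta)|\,\|v_{S\setminus(\alpha\cup\beta)}(K)\|\le l!\,n^{-16l}\,n^{13l}\|v_S(K)\|,$$
by (10). Summing over $l\ge1$ gives
$$\|v_S(K+E)-v_S(K)\|\le\sum_{l\ge1}\binom nl^2l!\,n^{-3l}\|v_S(K)\|\le(e^{1/n}-1)\|v_S(K)\|\le\tfrac14\|v_S(K)\|.$$
Also, $v_S(K)\ne0$ by (10). Any two vectors of the form $v_S(K+E)$ therefore have a positive inner product. Since $K$ is symmetric, it follows that
$$\Lambda(S;U,U')=\big\langle v_S(A/U),\,v_S((A/U')^T)\big\rangle>0\tag{12}$$
for every $S$ of even cardinality disjoint from $U$ and $U'$.

By Lemma 1, both $F(0,1)$ and $G(0,1)$ are nonzero polynomials with nonnegative coefficients. The properties of $K$ that we used are invariant under permutations, so the same holds for every permutation of $A$. $\square$

## 6. Hit rate of the hierarchy

### 6.1. The two-sided estimate

**Theorem 4.** *For every $\delta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0\le\tau\le n^{1-\delta}$,*
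$$n^{-38n^2}\le\mathbb P_\tau(\mathcal T_n^*)\le\mathbb P_\tau(\mathcal T_n)\le n^{-cn^2}.$$

**Proof.** If Test I holds at a positive depth, then the coefficients of $F(0,1)$ with respect to $d_{n-1}$ are nonnegative, and Theorem 2 applies. If Test II holds at any depth, then ${\rm Im}\,\Sigma_1\ge0$ by (8). In this case Lemma 6 and Theorem 1 apply with $t=1$ and $\psi(z)={\rm Im}\,z$. Summing over the two tests and the $n!$ permutations gives the upper bound, with a smaller $c$.

For the lower bound, put $\theta=\max(\tau,1)$. The class $\mathcal T_n^*$ is invariant under positive scalar multiplication, so it contains $\theta\mathcal C_n$. This cube has volume at least $(2n^{-37})^{n^2}$. Each of its points satisfies $\|A-\tau I\|\le2$, and hence $\|A-\tau I\|_{\rm F}^2\le4n$. Thus
$$\mathbb P_\tau(\theta\mathcal C_n)\ge(2n^{-37})^{n^2}(2\pi)^{-n^2/2}e^{-2n}\ge n^{-38n^2}.\qquad\square$$

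### 6.2. Comparison with depth zero

Let $\mathcal M_0$ be the class of stable matrices that pass Test I at depth zero. Recall that $A$ is *diagonally stable* if $WA+A^TW$ is positive definite for some positive diagonal $W$.

**Lemma 8.** *Every diagonally stable matrix belongs to $\mathcal M_0$.*

**Proof.** Stability follows from Lyapunov's theorem. For every real diagonal $D$ and every $z\ne0$,
$${\rm Re}\,z^*W(A+iD)z={\rm Re}\,z^*WAz>0.$$
Applied to vectors with $z_n=0$, this shows that $\Delta_0\neq0$. Now set $d_n=0$, and take $z$ with $z_n=1$ and $(A+iD)z=\Sigma_1e_n$. We obtain $w_{nn}{\rm Re}\,\Sigma_1>0$, so $F(0,1)>0$ by (8). $\square$

**Corollary 1 (Hit rates).** *Let $\mathcal T$ be any measurable class with $\mathcal T_n^*\subseteq\mathcal T\subseteq\mathcal T_n$. As $n\to\infty$, the following statements hold.*

1. *We have $\mathbb P_0(\mathcal M_0)\ge\frac14e^{-9n^2}$. If $\mathcal B$ is the class of stable, of $D$-stable or of diagonally stable matrices, then*
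$$\mathbb P_0(\mathcal T\mid\mathcal B)=n^{-\Theta(n^2)}.$$
2. *If $\delta>0$ is fixed and $3\sqrt n\le\tau\le n^{1-\delta}$, then*
$$\mathbb P_\tau(\mathcal M_0)\ge1-e^{-n/2},\qquad\mathbb P_\tau(\mathcal T)=n^{-\Theta(n^2)}.$$

**Proof.** Let $\mathcal P$ be the set of matrices for which $A+A^T$ is positive definite. It is contained in $\mathcal B$ and, by Lemma 8, in $\mathcal M_0$. We use the standard bound
$$\mathbb P(\|\Gamma\|\ge2\sqrt n+x)\le e^{-x^2/2},\qquad x>0$$
(see [5, Theorem II.13]). It gives $\mathbb P_\tau(\mathcal P)\ge1-e^{-n/2}$ for $\tau\ge3\sqrt n$. Together with Theorem 4, this proves Part 2.

The density of $\mathbb P_\tau$ with respect to $\mathbb P_0$ has second moment $e^{\tau^2n}$. By the Cauchy–Schwarz inequality, $\mathbb P_0(\mathcal P)\ge e^{-\tau^2n}\,\mathbb P_\tau(\mathcal P)^2$. Taking $\tau=3\sqrt n$, we get $\mathbb P_0(\mathcal P)\ge\frac14e^{-9n^2}$. Since $\mathcal C_n\subseteq\mathcal T\cap\mathcal P$,
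$$n^{-38n^2}\le\mathbb P_0(\mathcal T\mid\mathcal B)\le4e^{9n^2}n^{-cn^2}.\qquad\square$$

The same estimates apply to a classical matrix class. A matrix is *weakly sign-symmetric* if $A(U+p,U+q)A(U+q,U+p)\ge0$ for all $U$ and all distinct $p,q\notin U$. It is a *GKK matrix* if, in addition, its principal minors are positive (see [8]). The conditions with $U=\emptyset$ alone give the upper bound $2^{-n(n-1)/2}$ for the solid angle of either class.

**Corollary 2.** *The weakly sign-symmetric matrices and the GKK matrices both have solid angle $n^{-\Theta(n^2)}$.*

**Proof.** When $A(U)\ne0$, the product above equals $A(U)^2h_{pq}h_{qp}$, where $H=A/U$. The conditions with $q=n$ form the sign rule (9) for $t=1$ and $\psi(z)={\rm Im}\,z$, so Theorem 1 gives the upper bound. By (12) with $S=\{p,q\}$ and $U'=U$, every matrix in $\mathcal C_n$ is GKK. $\square$

### 6.3. Example with a dominant diagonal

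We show that the exponent in the restriction $\tau\le n^{1-\delta}$ is optimal. Namely, for large $n$ and an absolute constant $C$,
$$\mathbb P_\tau(\mathcal T_n)\ge e^{-Cn}\qquad\text{whenever }\tau\ge10n.$$

Write $\Gamma=\begin{pmatrix}\Gamma'&u\\v^T&g\end{pmatrix}$ with $g\in\mathbb R$. With probability tending to one, all absolute row and column sums of $\Gamma'$ are at most $n$. Independently, with probability $e^{-O(n)}$, the number $g$ and all coordinates of $u$ and $v$ lie in $[1,2]$. Suppose that both events occur. Then $A$ is strictly diagonally dominant with positive diagonal, and hence stable.

Put $z_p=(\tau+id_p)^{-1}$, $Z={\rm diag}\{z_p\}$ and $\eta_p=-{\rm Im}\,z_p>0$. We have
$$\Sigma_1=a_{nn}-\sum_{l\ge0}v^T(-Z\Gamma')^lZu,\qquad|{\rm Im}(z_{p_0}\cdots z_{p_l})|\le\tau^{-l}(\eta_{p_0}+\dots+\eta_{p_l}).$$
Separating the term $l=0$ and using the bounds on the row and column sums, we obtain
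$${\rm Im}\,\Sigma_1\ge\Big(1-4\sum_{l\ge1}(l+1)10^{-l}\Big)\sum_p\eta_p=\frac5{81}\sum_p\eta_p>0.$$
By (8), $A$ passes Test II at depth zero.

## Conclusions

For Gaussian matrices with diagonal shift at most $n^{1-\delta}$, Test I at every positive depth and Test II at every depth succeed with probability $n^{-\Theta(n^2)}$. Adaptive stopping, a search over permutations and exact verification of the leaf inequalities can change only the constant in this exponent. The results have the following limitations:

- The estimates are asymptotic. Our constant $c$ is very small, and we do not predict the hit rates observed for $n\le7$. The exact constants remain open.
- Theorem 2 concerns admissible polynomials and a fixed number $t$ of preliminary steps. It does not cover conditions of mixed parity, or $t$ growing with $n$.
- The bounds place no restriction on structured families of measure zero, such as the symmetric and tridiagonal families on which the tests performed well in [12].
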